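# Robust Failure Probabilities in L/U Parametric Interval Probabilistic Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the worst-case failure probability of a parametric interval probabilistic timed automaton depends on its timing parameters. The automaton has no invariants. Each timing parameter is used only as a lower bound or only as an upper bound (L/U), and ranges over its own interval, which may be open or unbounded. A run fails if it fires an inconsistent edge, or if it is time-divergent and satisfies a parity condition. When probability intervals are resolved by players who see the clocks, we prove that the infimum and the supremum of the failure probability are rational and computable, and that their attainment is decidable. In particular, one can compute the limit failure probability of a probabilistic timed automaton under vanishing guard enlargement, which extends Puri's robustness analysis to probabilities. With parametric interval endpoints, the endpoint values for which a threshold can be met form a computable semialgebraic set. Finally, one can decide whether some valuation and some finite implementation that does not see the clocks make the failure probability zero.

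## 1 Introduction

**Motivation.** André, Delahaye and Fournier [ADF20] introduced parametric interval probabilistic timed automata (PIPTAs) for systems whose delays and probabilities are not yet known. They ask whether some timing valuation keeps all ill-formed edges from firing, and obtain decidability for L/U parameters. A designer needs more: how unlikely can failure be made, and can a given bound be met? Moreover, the best valuation is often unavailable, because a timeout cannot be infinite and a jitter cannot be zero. One must then take a limit, which may differ from the value of the limit model.

Without probabilities, such limits are well studied. Reachability-emptiness is undecidable for parametric timed automata [AHV93] but decidable for L/U parameters [HRSV02], as is universality over integer parameters [BLT09]. Puri [Pur00] showed that an arbitrarily small enlargement of the guards can make new states reachable. Robust safety and robust ω-regular model checking are nevertheless decidable [Pur00, DDMR08, BMR06, BMS11]. Almost-sure Büchi control under randomly perturbed delays is solved in [ORS14].

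Less is known for probabilistic timed automata [KNSS02]. Symbolic methods for optimizing timing parameters appear in [JK14]. The closest work is that of Haase and Katoen [HK24], who eliminate L/U timing parameters when *maximizing the maximal* reachability probability. There, the parameters help the scheduler. Calibration and robustness require the opposite direction, *minimizing the maximal* probability. For Markov chains, thresholds for parametrically bounded reachability and Büchi properties are treated in [CK14]. To our knowledge, the limit of the maximal reachability probability under vanishing enlargement was not known to be rational or computable.

**Contribution.** We prove the following for L/U-PIPTAs without invariants whose timing parameters range over a box.

1. The infimum and supremum of the failure probability are rational and computable, and their attainment is decidable (Theorem 2). Here intervals are resolved with knowledge of the clocks. This solves robust model checking of probabilistic timed automata, with exact thresholds (Corollary 1).
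2. The analysis can be carried out symbolically for parametric interval endpoints (Theorem 3), the extension that [ADF20] sets as its long-term goal.
3. For implementations that do not see the clocks and have any finite size, one can decide whether failure probability zero is achievable (Theorem 4).

We prove decidability only, and claim no complexity bound.

The difficulty is that a scheduler must commit to a drift of the clocks before it sees the random outcomes. One must therefore reason about trees rather than paths. We show that the precision at which a tree can be scheduled is a regular cost function in the sense of Colcombet and Löding [CL10]. This turns the automaton into a stochastic game with counters, whose limit value we compute. Small timing quantities were earlier related to counter automata, on words, in [AKY10].

**Example 1.** Take clocks $x,y$ and a parameter $\gamma=2+\varepsilon\in(2,3]$. An edge from the initial location $l_0$ to $l_1$ has guard $y=2$ and resets $y$. From $l_1$, an edge *send* has guard $x\le\gamma$, and its first outcome resets $x$ and returns to $l_0$. A failure edge *late* leaves $l_1$ with guard $x\le\gamma\wedge y\ge1$. Each round lets the scheduler send $\varepsilon$ later. So *late* can fire after $\lceil1/\varepsilon\rceil-1$ consecutive first outcomes, whereas it never fires for $\gamma=2$. Let the outcomes of *send* be equiprobable.

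- If its only other outcome resets both clocks and returns to $l_0$, the failure probability is $1$ for every $\gamma>2$.
- If its only other outcome ends the run, the failure probability is $2^{1-\lceil1/\varepsilon\rceil}$. The infimum $0$ is not attained.
- Suppose a second outcome ends the run and a third leads to a failure edge guarded by $y=0$. The failure probability is then $1/2$ for all $\gamma<3$. The edge *late* is still reachable, but drifting towards it forfeits the third outcome.

**Outline.** Section 2 gives the definitions. Section 3 computes limits in counter games. Section 4 reduces L/U-PIPTAs to these games. Section 5 treats parametric intervals and implementations, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Parametric interval probabilistic timed automata

Let $X$ be a finite set of clocks and $\Gamma$ a finite set of parameters. A *guard* is a conjunction of atoms $x\bowtie c$, where $x\in X$, ${\bowtie}\in\{<,\le,\ge,>\}$ and $c\in\mathbb Q\cup\Gamma$.

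**Definition 1.** A *PIPTA* $\mathcal P$ has a finite set $L$ of locations, an initial location and finitely many edges $(l,g,\Upsilon)$. Here $l\in L$, $g$ is a guard, and $\Upsilon$ assigns a closed subinterval of $[0,1]$ with rational endpoints to each *outcome* $(\rho,l')\in2^X\times L$. The edge is *inconsistent* if no distribution fits these intervals. The PIPTA is *L/U* if each parameter occurs only in upper bounds on clocks or only in lower bounds.

As in [ADF20], there are no invariants. Action names play no role and are omitted. A probabilistic timed automaton is the case with point intervals and no parameters.

A *box* is a set of valuations $\mathcal B=\prod_{\gamma\in\Gamma}J_\gamma$. Each $J_\gamma$ is a nonempty interval of $\mathbb Q$, with a rational left end and a rational or infinite right end. Each finite end may be included or excluded.

### 2.2 Failure probabilities

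We give each location a priority in $\mathbb N$, and each edge to one of two players, Max (the scheduler) or Min (the designer). Intervals on edges of Max model uncertainty. Those on edges of Min model design freedom.

Fix a valuation $v$. The play starts in the initial location with all clocks at $0$. In each round, Max either stops, or chooses a delay and an outgoing edge whose guard then holds. If the edge is inconsistent, the play *fails*. Otherwise the player to whom the edge belongs chooses a distribution fitting $\Upsilon$. An outcome $(\rho,l')$ is drawn, the clocks in $\rho$ are reset, and the play moves to $l'$. An infinite play fails if time diverges and the largest priority seen infinitely often is even.

**Definition 2.** The *failure probability* is $\mathrm{fail}(v)=\sup_\sigma\inf_\tau\Pr^{\sigma,\tau}(\text{the play fails})$, over pure history-dependent strategies $\sigma$ of Max and $\tau$ of Min.

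Maximal reachability probabilities are a special case: make all priorities odd and attach an unguarded inconsistent edge to the target. Relaxing a guard only gives Max more options. So in an L/U-PIPTA, $\mathrm{fail}$ is monotone in each parameter.

### 2.3 Stochastic parity games

A *stochastic parity game* is a finite graph without dead ends whose states have priorities and belong to Max, to Min or to chance. Each edge leaving a random state has a positive probability. Max wins if the largest priority seen infinitely often is even. We use three standard facts.

- **(F1)** Both players have pure positional strategies that are optimal from every state, also against randomized opponents. The values satisfy the local max, min and mean equations. They are rational and computable if the probabilities are rational [CJH04].
- **(F2)** If Max follows such a strategy, he wins almost every play that visits only states of positive value. Indeed, almost every play settles in an end component of the resulting decision process, and the states of an end component with odd largest priority have value $0$. The dual holds for Min and values below $1$.
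- **(F3)** An ω-regular winning condition reduces to a parity condition by a product with a deterministic automaton. Without random states, the winner is computable and has a finite-memory winning strategy [BL69].

The following gadget is due to Chatterjee, Jurdziński and Henzinger [CJH03]. Let $\Delta$ be an even bound on the priorities of a game $G$. In $G^\circ$, each random state $q$ keeps its priority and is played as follows. Min offers an even $e\le\Delta$. Max may *accept*: priority $e$ is emitted and Min chooses an edge leaving $q$. If $e<\Delta$, he may instead *refuse*: priority $e+1$ is emitted and he chooses the edge. Auxiliary states have priority $0$.

**Lemma 1 ([CJH03]).** *Max wins $G$ almost surely from $q$ iff he wins $G^\circ$ from $q$.*

*Proof.* We check this for our conventions. Let $\sigma$ be positional and winning on Max's winning region of $G^\circ$. As he must accept $\Delta$, this region is closed under random moves. If $\sigma$ is not almost surely winning in $G$, some positional $\tau$ yields a bottom component in this region whose largest priority $p$ is odd. Starting there in $G^\circ$, Min follows $\tau$, always offers $p-1$, and upon acceptance takes a shortest path towards priority $p$. She wins, a contradiction.

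Conversely, let $\tau$ be positional and winning for Min in $G^\circ$, and let $\sigma$ be positional in $G$. In the induced Markov chain, keep only the edge chosen by $\tau$ at states where she offers $\Delta$. Against $\tau$, Max can follow any path of the remaining graph. Let $S$ be a reachable bottom component of this graph, with largest priority $p$. If the largest offer $e$ in $S$ is at least $p$, Max wins by accepting $e$, and otherwise refusing and steering towards an offer $e$. If all offers are below $p$ and $p$ is even, he wins by refusing and steering towards $p$. So $p$ is odd and no offer in $S$ equals $\Delta$. Thus $S$ is a losing bottom component of the chain itself, and (F1) concludes. ∎

We write $G^\bullet$ for the dual construction. Min wins $G$ almost surely iff she wins $G^\bullet$.

### 2.4 Regular cost functions

*Cost MSO* extends monadic second-order logic on finite ranked trees with atoms $|Y|\le N$, which must occur positively and all use the same variable $N$. A sentence defines the function mapping a tree to the least $N$ that satisfies it, or to $\infty$ if there is none. We write $f\approx f'$ if $f$ and $f'$ are bounded on the same sets of trees.

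A *cost automaton* is a nondeterministic top-down tree automaton with finitely many counters, initially $0$. A transition gives each child a state and a finite sequence of counter actions: increment, reset or check. There are two types.

- In *type B*, an *$N$-run* is an accepting run whose counters stay below $N$ on every branch. The value of a tree is the least $N$ for which it has an $N$-run, or $\infty$.
- In *type S*, an *$N$-run* is an accepting run in which every check finds its counter at $N$ or above. The value of a tree is the supremum of such $N$, or $0$.

**Fact (Colcombet and Löding [CL10]).** *From a cost MSO sentence on finite trees defining $f$, one can compute a nondeterministic cost automaton of either type whose value function is $\approx f$.*

## 3 The limit problem for counter games

### 3.1 Counter games and granting games

**Definition 3.** A *counter game* $G$ is a stochastic parity game with a finite set $C$ of counters and a distinguished player, the *owner*. An edge leaving a non-random state may increment or reset one counter. An edge leaving a state of the owner may instead be *guarded* by a counter. Every state has an unguarded edge. In $G[N]$, a guarded edge is available only if its counter is at least $N$.

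A *configuration* is a pair $s=(q,h)$ with $h\in\mathbb N^C$, and $\mathrm{val}_N(s)$ is its value in $G[N]$. Capping the counters at $N$ makes $G[N]$ finite. The initial configuration is $s_0=(q_0,\vec 0)$.

Exchanging the players replaces each value $c$ by $1-c$. We therefore assume throughout this section that Max is the owner.

An *abstract state* is a pair $(q,R)$ with $R\subseteq C$. Put
$$\alpha_n(q,h)=(q,\{i\in C: h_i\ge n\}).$$
Let $s_n(q,R)$ be the configuration at $q$ whose counters equal $n$ on $R$ and $0$ elsewhere.

The *granting game* $G^{\mathrm g}$ is played on abstract states. An edge guarded by $i$ is available iff $i\in R$. A reset of $i$ removes it from $R$. After each increment of $i$, Min decides whether to add it to $R$. A play is *unfair* if some counter is incremented infinitely often and, from some point on, is neither reset nor in $R$. Max wins the plays that are unfair or satisfy the parity condition.

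A *target* is a set $T$ of abstract states that is upward closed in $R$. In a game with target $T$, Max also wins upon visiting $T$. In $G[n]$, this means visiting $\alpha_n^{-1}(T)$. The next lemma is a known pumping argument (see [KPV09, Boj15]).

**Lemma 2.** *Let $G$ have no random states and have target $T$. Max wins $G^{\mathrm g}$ from $a$ iff he wins $G[n]$ from $s_n(a)$ for all $n\ge1$.*

*Proof.* Min may grant each counter exactly when it reaches $n$. This is fair and reproduces $G[n]$, which proves one direction.

Suppose Min wins $G^{\mathrm g}$. She does so with finite memory. Let $n$ exceed the number of pairs of a state and a memory value. If a counter outside $R$ were incremented $n$ times without being reset or granted, Max could repeat a cycle forever and make the play unfair. So $R$ always contains every counter whose true value is at least $n$. Hence her strategy answers all moves of Max in $G[n]$. It wins there, since $T$ is upward closed. ∎

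Together with the dual of Lemma 1, this gives, for every counter game with a target:

$$\text{Min wins } G[n] \text{ almost surely from } s_0 \text{ for some } n\iff\text{Min wins }(G^\bullet)^{\mathrm g}\text{ from }(q_0,\emptyset).\tag{1}$$

### 3.2 Limit values

It is convenient to count down. Let $V_N(q,d)$, for $d\in\mathbb N^C$, be the value of the game in which an increment lowers $d_i$ by one (stopping at $0$), a reset sets $d_i$ to $N$, and a guard requires $d_i=0$. Then $\mathrm{val}_N(q,h)=V_N(q,(N-h)^+)$, and $V_N(q,d)$ is nonincreasing in $N$ and in $d$.

Write $d\wedge N$ for the componentwise minimum. For $d\in(\mathbb N\cup\{\infty\})^C$, define
$$U(q,d)=\lim_N V_N(q,d\wedge N),\qquad u(q,R)=U(q,d_R),$$
where $d_R$ is $0$ on $R$ and $\infty$ elsewhere. The limit is nonincreasing, $U$ is nonincreasing in $d$, and $u(a)=\lim_n\mathrm{val}_n(s_n(a))$. Random edges leave the counters unchanged, so $u$ satisfies the mean equation at random states. Finally, put $w_m(q,h)=U(q,(m-h)^+)$.

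**Lemma 3.** *Let $n\ge1$ and $\eta>0$. For all large enough $m$ and all configurations $s$:*

1. $u(\alpha_ns)\le\mathrm{val}_n(s)$;
2. $\mathrm{val}_m(s)\le u(\alpha_ns)+\eta$;
3. $w_m(s)\le\mathrm{val}_m(s)\le w_m(s)+\eta$.

*Moreover, for each real $c$ there is $\beta>0$ such that $U$ takes no value in $(c-\beta,c)$.*

*Proof.* Let $s=(q,h)$ and $\alpha_ns=(q,R)$. Item 1 follows from $(n-h)^+\le d_R\wedge n$. For item 2, we have $(m-h)^+\ge d_R\wedge(m-n)$. So $\mathrm{val}_m(s)\le V_{m-n}(q,d_R\wedge(m-n))$, which tends to $u(q,R)$, and there are finitely many pairs $(q,R)$.

The first inequality of item 3 is immediate. For the second, fix $q$. For each $d\in(\mathbb N\cup\{\infty\})^C$, choose $k$ above all finite coordinates of $d$ such that $V_k(q,d\wedge k)\le U(q,d)+\eta$. The vectors $d'$ with $d'\wedge k=d\wedge k$ form a neighbourhood of $d$, and they satisfy $d'\le d$. For such $d'$ and all $m\ge k$,
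$$V_m(q,d'\wedge m)\le V_k(q,d\wedge k)\le U(q,d)+\eta\le U(q,d')+\eta.$$
The space is compact, so finitely many neighbourhoods cover it.

By Dickson's lemma and monotonicity, the range of $U$ contains no infinite strictly increasing sequence. This gives $\beta$. ∎

So limit values may accumulate at $c$ from above, but never from below. This lets us adapt the value-class technique for finite stochastic games [CAH05].

Call a random abstract state *split* if its successors do not all have the same $u$-value. Let
$$T_c=\{a:u(a)>c\}\cup\{a: u(a)=c\text{ and }a\text{ is split}\}.$$
This is a target. Indeed, enlarging $R$ can only raise $u$, and if it leaves a mean unchanged, it leaves every term of that mean unchanged.

**Lemma 4.** *If $c=u(a)>0$, then Max wins $(G^\circ)^{\mathrm g}$ with target $T_c$ from $a$.*

*Proof.* By Lemmas 1 and 2, it suffices to show that, for each $n$, he wins $G[n]$ with target $T_c$ almost surely from $s_n(a)$.

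Let $p\in(0,1]$ be a lower bound on the edge probabilities. Take $\beta$ from Lemma 3, then $\eta$ with $\eta(1+1/p)<\beta$, then $m\ge n$ large enough for Lemma 3. In $G[n]$, the configurations $s_n(a)$ and $s_m(a)$ are equivalent. From $s_m(a)$, Max follows an optimal positional strategy of $G[m]$, which is legal in $G[n]$.

We claim that $w_m\ge c$ until the target is reached. This holds initially. Suppose $w_m(s)\ge c$ and $\alpha_ns\notin T_c$, and let $s'$ be the next configuration. We have $\mathrm{val}_m(s)\ge c$. Hence $c-\eta\le u(\alpha_ns)\le c$, and so $u(\alpha_ns)=c$.

- If $s$ belongs to a player, then $\mathrm{val}_m(s')\ge\mathrm{val}_m(s)\ge c$.
- If $s$ is random, then $\alpha_ns$ is not split. By item 2, all successors have $\mathrm{val}_m\le c+\eta$. Their mean is at least $c$, so $\mathrm{val}_m(s')\ge c-\eta/p$.

In both cases item 3 gives $w_m(s')>c-\beta$, and therefore $w_m(s')\ge c$.

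Thus a play that avoids the target keeps $\mathrm{val}_m$ positive. By (F2), Max wins almost all such plays. ∎

### 3.3 Computing the limit and deciding attainment

Let $\widehat G$ be $(G^\circ)^{\mathrm g}$ with one more option. At the entry of each gadget, Max may request a *toss*, in which case the edge is drawn with its original probability. He wins iff he requests finitely many tosses and the play is unfair or satisfies the parity condition. This is a finite stochastic game with an ω-regular condition.

**Proposition 1.** *The value of $\widehat G$ at an abstract state $a$ of $G$ is $u(a)$.*

*Proof.* For the lower bound, Max plays in phases. In a phase starting at a state of $u$-value $c>0$, he follows Lemma 4, without tosses, until he reaches $T_c$. If the $u$-value there exceeds $c$, he starts a new phase. Otherwise the state is split; he requests a toss and then starts a new phase. A phase with $c=0$ lasts forever.

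The values of the phases form a bounded submartingale with finite range, so they are almost surely eventually constant. Each change of phase changes the value with probability at least $p$, the least edge probability. So almost surely there is a last phase. Max wins if its value is positive, which happens with probability at least $u(a)$.

For the upper bound, fix $n$. Min grants counters exactly when they reach $n$. She thus plays fairly on $G[n]$ with gadgets and tosses, starting from $s_n(a)$. Consider a configuration with $\mathrm{val}_n=c<1$. From there, Max cannot almost surely achieve "parity, or reach a value above $c$", as this would give him more than $c$. By Lemma 1, Min has a strategy that, in the absence of tosses, avoids values above $c$ and defeats the parity condition. She follows it until the next toss and then starts again.

Tosses occur at values at most $c$. So the successive numbers $c$, stopped at $1$, form a supermartingale. Max can win only if it reaches $1$, which has probability at most $\mathrm{val}_n(s_n(a))$. Let $n\to\infty$. ∎

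To decide attainment, let $\Lambda$ be the finite range of $u$, and let $\lambda=u(q_0,\emptyset)$. We define a counter game $K$ that runs $G$ together with a *promise* $\nu\in\Lambda$, initially $\lambda$.

- If $\nu=1$, Min wins.
- Before each move of $G$, Min may *halt*. At abstract state $(q,R)$, she then wins iff $u(q,R)<\nu$. The halting positions that she loses form a target.
- At a random state with edge probabilities $p_e$, Min first chooses promises $\nu_e\in\Lambda$ with $\sum_ep_e\nu_e\le\nu$. The edge $e$ is then drawn, and $\nu_e$ becomes the promise.
- Other moves keep the promise. Plays that never end are judged as in $G$.

**Proposition 2.** *We have $\mathrm{val}_N(s_0)=\lambda$ for some $N$ iff Min wins $K[n]$ almost surely for some $n$.*

*Proof.* Suppose she wins $K[n]$ almost surely. Take $\eta$ below every positive difference in $\Lambda$, and $m\ge n$ as in Lemma 3. She follows her strategy in $G[m]$. When it halts and wins at $s$, we have $\mathrm{val}_m(s)\le u(\alpha_ns)+\eta<\nu$. At that point, or when $\nu=1$, she switches to optimal play and concedes at most $\nu$. She wins almost all other plays. The promise is a nonnegative supermartingale, so $\mathrm{val}_m(s_0)\le\lambda$. The reverse inequality always holds.

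Conversely, suppose $\mathrm{val}_n(s_0)=\lambda$. Min follows an optimal positional strategy of $G[n]$, maintains $\mathrm{val}_n(s)\le\nu$, and halts as soon as halting wins. As long as it does not,
$$\nu\le u(\alpha_ns)\le\mathrm{val}_n(s)\le\nu.$$
Moves of the players do not increase $\mathrm{val}_n$. At a random state, $u\circ\alpha_n\le\mathrm{val}_n$ holds at each successor and the two means are equal. So the values of the successors lie in $\Lambda$, and she promises them. A play that never ends keeps $\mathrm{val}_n<1$, and (F2) applies. ∎

Propositions 1 and 2, with (F1), (F3) and equivalence (1), give the following.

**Theorem 1.** *For a counter game with rational probabilities and either owner, $\lim_N\mathrm{val}_N(s_0)$ is rational and computable. One can decide whether it is attained at a finite $N$.*

## 4 Threshold-emptiness for L/U-PIPTAs

> **Threshold-emptiness problem**
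>
> INPUT: an L/U-PIPTA with priorities and players as in Section 2.2, a box $\mathcal B$, a rational $\lambda$, and ${\bowtie}\in\{<,\le,\ge,>\}$.
>
> PROBLEM: is there $v\in\mathcal B$ with $\mathrm{fail}(v)\bowtie\lambda$?

It suffices to compute the infimum and the supremum of $\mathrm{fail}$ on $\mathcal B$, and to decide whether they are attained.

### 4.1 Two families of automata

Rescale time so that all guard constants and all finite ends of $\mathcal B$ are integers. The *tight* end of $J_\gamma$ is its left end if $\gamma$ is an upper-bound parameter, and its right end otherwise. The other end is *loose*.

For the infimum we use the tight ends, and for the supremum the loose ends. For $N\ge2$, give $\gamma$ the following value:

- the end itself, if it belongs to $J_\gamma$;
- the point of $J_\gamma$ at distance $1/N$ from the end, if the end is finite and excluded;
- $N$, if the end is infinite.

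Make the atoms that depend on $N$ non-strict, and call the result $\mathcal P_N$. Besides atoms with integer constants, it contains the following atoms, with $c\in\mathbb Z$.

| Family | Perturbed atoms | Far atoms |
|---|---|---|
| tight | *slack*: $x\le c+1/N$, $\ x\ge c-1/N$ | $x\ge N$ |
| loose | *margin*: $x\le c-1/N$, $\ x\ge c+1/N$ | $x\le N$ |

Let $f_N$ be the failure probability of $\mathcal P_N$. In the tight case, each valuation in $\mathcal B$ is at least as permissive as some $\mathcal P_N$, and each $\mathcal P_N$ is at least as permissive as some valuation in $\mathcal B$. So $f_N$ decreases to the infimum, and reaches it iff it is attained in $\mathcal B$. The loose case is symmetric.

Call two nonincreasing sequences *interleaved* if each term of either is at least some term of the other. Define this dually for nondecreasing sequences. Interleaved sequences have the same limit, and one reaches it iff the other does. We shall build a counter game whose values are interleaved with $(f_N)$.

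### 4.2 Plans

Add a clock $z$, conjoin $z\le1$ to every guard, and give each location a *tick* loop with guard $z=1$ that resets $z$. Count endless ticking as stopping. Max can split each delay into ticks, so $f_N$ is unchanged.

Let $\mathcal A$ be the finite game obtained by ignoring the guards. At a location, Max stops, ticks or fires an edge. Stopping and firing an inconsistent edge lead to two sinks with self-loops. After a consistent edge, its player chooses a vertex of the polytope of fitting distributions, and chance draws an outcome. Max wins if he reaches the failure sink, or if the play has infinitely many ticks, fires infinitely many edges, and satisfies the parity condition.

A *plan* is a nonempty prefix-closed set of paths of $\mathcal A$ from the initial location, viewed as a tree. We require each inner node to have exactly one child if it belongs to Max, and all possible children otherwise. A plan $t$ without leaves is a strategy of Max. Its *worth* is the winning probability that it guarantees in $\mathcal A$.

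A plan is *$N$-feasible* if its nodes can be given dates that turn every branch into a run of $\mathcal P_N$. The root has date $0$, and time passes only on moves that tick or fire an edge. Feasibility is inherited by subplans. A feasible plan extends to a feasible plan without leaves, by stopping at the first opportunity.

**Lemma 5.** *The number $f_N$ is the supremum of the worths of the $N$-feasible plans without leaves. A plan is $N$-feasible iff all its finite-depth truncations are.*

*Proof.* Region equivalence for $\mathcal P_N$ is a time-abstract bisimulation [AD94, KNSS02]. When the players choose only vertices, it yields a finite stochastic game, whose optimal strategies lift to the timed game. Choosing any other fitting distribution amounts to randomizing among vertices, which gains nothing by (F1). With vertex choices, a strategy of Max is exactly a plan without leaves together with valid dates. This proves the first claim.

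By bisimulation, a plan is feasible iff its nodes can be labelled by regions, starting with the initial one, so that each child's region is a successor of its parent's region under the corresponding move. König's lemma gives the second claim. ∎

### 4.3 Feasibility is a regular cost function

We encode a finite plan as a ranked tree by labelling each node with its set of outgoing moves. In the tight case, let $F(t)$ be the least $N\ge2$ for which $t$ is not $N$-feasible. In the loose case, let it be the least $N\ge2$ for which $t$ is $N$-feasible. In both cases $\min\emptyset=\infty$.

**Proposition 3.** *One can compute a cost MSO sentence whose function is $\approx F$ on finite plans.*

*Proof.* Let $\#a$ be the number of ticks on the path $a$. Write the date of $a$ as $\#a+o(a)$. The clock $z$ forces $o(a)\in[0,1]$. A clock's value differs by at most $1$ from the number of ticks since its last reset. Up to a shift of $N$, far atoms can therefore be evaluated by counting ticks.

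*Step 1: from guards to an order graph.* Apart from $o(\text{root})=0$, each remaining requirement on the dates has the form
$$o(a)-o(b)\prec k+j/N.$$
Here $a$ and $b$ lie on one branch, $k\in\mathbb Z$, and ${\prec}\in\{<,\le\}$. The requirement is of one of four kinds: weak or strict ($j=0$), slack ($j=1$), or margin ($j=-1$).

Add two vertices $\bot,\top$ with $o(\bot)=0$ and $o(\top)=1$. An *arc* $a\to b$ of a given kind stands for $o(a)\prec o(b)+j/N$. Start with weak arcs $\bot\to a\to\top$ for all nodes $a$, a weak arc from the root to $\bot$, and a strict arc $\bot\to\top$. Translate each requirement as follows.

| $k$ | Translation |
|---|---|
| $\ge2$ | nothing |
| $1$ | a choice of one of $a\to\top$ and $\bot\to b$, of the same kind |
| $0$ | $a\to b$, of the same kind |
| $-1$ | both $a\to\bot$ and $\top\to b$, of the same kind |
| $\le-2$ | a strict loop on $\bot$ |

This is exact, except for slack with $k=-1$ and margin with $k=1$. In those cases the requirement bounds a sum of two nonnegative terms, and the translation bounds the terms separately. This changes $N$ by a factor of at most $2$. Up to this factor, the requirements are solvable iff the graph is solvable for some resolution of the choices.

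*Step 2: solving the graph.* Call the graph *sound* if no cycle without slack arcs contains a strict or margin arc. Soundness is necessary for solvability. Assume it, delete the slack arcs, and order the strongly connected components topologically. This gives a map $o_2$ into $[0,1]$, with $o_2(\bot)=0$ and $o_2(\top)=1$, that is nondecreasing along weak arcs and increasing along strict and margin arcs.

In the tight case, solvability at $N$ implies that every path from $\top$ to $\bot$ has at least $N$ slack arcs. Conversely, suppose each such path has at least $2N$. Let $\ell(a)$ be the least number of slack arcs on a path from $\top$ to $a$, possibly $\infty$. Put
$$o_1(a)=\max\Bigl(0,\,1-\frac{\ell(a)}{2N}\Bigr),\qquad o=\Bigl(1-\frac1{2N}\Bigr)o_1+\frac1{2N}\,o_2.$$
The map $o_1$ decreases only along slack arcs, and by at most $1/(2N)$. Hence $o$ solves the graph at $N$.

In the loose case, solvability at $N$ implies that every path has at most $N$ margin arcs. Conversely, assume this bound. Let $o_1$ be $1$ on the component of $\top$. Elsewhere, let $N\,o_1(a)$ be the largest number of margin arcs on a path ending at $a$. Soundness gives $o_1(\bot)=0$. The map $o_1$ never decreases along an arc, and grows by at least $1/N$ along margin arcs. Hence $(o_1+o_2)/2$ solves the graph at $2N$.

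*Step 3: the sentence.* Each node generates a bounded number of requirements. Their endpoints and kinds are MSO-definable. So is the relevant row of the table, since it is found by comparing a number of ticks with fixed constants. Choices and sets of arcs can thus be encoded by tuples of sets of nodes, and paths can be expressed in MSO. Counting nodes instead of arcs changes $N$ by a constant factor.

In the tight case, the sentence says:

> Some far atom is tested at most $N$ ticks after the last reset of its clock; or, for every resolution of the choices, the graph is unsound or has a path from $\top$ to $\bot$ with at most $N$ slack arcs.

In the loose case, it says:

> Every far atom is tested at most $N$ ticks after the last reset of its clock; and, for some resolution of the choices, the graph is sound and every path has at most $N$ margin arcs.

In both sentences the bounds occur positively. By Steps 1 and 2, the function defined and $F$ are each bounded by an affine function of the other. ∎

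Apply the Fact of Section 2.4, with type S in the tight case and type B in the loose case. We obtain an automaton such that, for each $N$, there is $N'$ satisfying the following on all finite plans:

$$\begin{aligned}
\text{tight:}&\quad N'\text{-feasible}\Rightarrow\text{has an }N\text{-run},&&\text{has an }N'\text{-run}\Rightarrow N\text{-feasible};\\
\text{loose:}&\quad N\text{-feasible}\Rightarrow\text{has an }N'\text{-run},&&\text{has an }N\text{-run}\Rightarrow N'\text{-feasible}.
\end{aligned}\tag{2}$$

### 4.4 A decision procedure

We let Max build a plan and a run on it at the same time. Two obstacles arise. The automaton reads finite trees, while plays are infinite. Also, the run must be valid on all branches, including those that Max would gladly give up. Both are overcome by letting Min challenge him to finish the run.

A position of the counter game $H$ consists of a state $q$ of $\mathcal A$, a state of the automaton, and a mode, *main* (initially) or *challenge*. A round has four steps.

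1. Max chooses a node label: one move from $q$ if $q$ is his, and all moves from $q$ otherwise. He also chooses a transition of the automaton on this label. He may resign instead. In challenge mode, if the automaton's state accepts a leaf, he may also close the branch, and he then wins.
2. Min may switch to challenge mode for the rest of the play.
3. One move of the label is selected: as in $\mathcal A$ in main mode, and by Min in challenge mode.
4. The counter actions for that child are executed in order. In type S, a check is a guarded edge of Max, whose only alternative is to resign. In type B, each increment is followed by a state where Min has an edge, guarded by that counter, to a sink that she wins.

Plays that stay in main mode are judged as in $\mathcal A$. Max loses a challenge that he never closes. We put $H$ in parity form by (F3). Its owner is Max in the tight case and Min in the loose case. Let $g_N$ be the initial value of $H[N]$.

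**Proposition 4.** *The sequences $(f_N)$ and $(g_N)$ are interleaved.*

*Proof.* We prove two claims.

*(a) If all truncations of a plan $t$ without leaves have $N$-runs, then $g_N\ge\mathrm{worth}(t)$.*

By König's lemma, $t$ has a labelling by transitions that agrees, up to any given depth, with an $N$-run on some deeper truncation. Max follows $t$ and this labelling. All his checks succeed, and no guarded edge of Min becomes available. When challenged, he follows a finite $N$-run that agrees with his choices so far, and wins. So he obtains at least the worth of $t$.

*(b) If $g_N>0$, there is a plan $t$ each of whose truncations extends to a finite plan with an $N$-run, and whose completion by stopping has worth at least $g_N$.*

Let $\sigma$ be optimal and positional in $H[N]$. Unfold it in main mode, and make a node a leaf as soon as its configuration has value $0$. Call the resulting plan $t$.

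At an inner node the value is positive. A challenge has value $0$ or $1$, so Max wins a challenge against the transition chosen by $\sigma$. The challenge is a finitely branching reachability game. His winning strategy therefore gives, for every child, a finite continuation of the plan and of the $N$-run. Grafting these continuations onto the leaves of any truncation gives a finite plan with an $N$-run.

Now let $\tau$ be a strategy of Min in $\mathcal A$. In $H[N]$, let her follow $\tau$ without challenging until the value is $0$, and play optimally from then on. Max still wins with probability at least $g_N$. Up to a null set, the plays he wins are infinite branches of $t$ that he wins in $\mathcal A$. This proves (b).

Combine (a) and (b) with (2) and Lemma 5. In the tight case we get $f_{N'}\le g_N$ and $g_{N'}\le f_N$. In the loose case we get $f_N\le g_{N'}$ and $g_N\le f_{N'}$. ∎

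Section 4.1, Proposition 4 and Theorem 1 yield our main result.

**Theorem 2.** *Given an L/U-PIPTA and a box $\mathcal B$, the numbers $\inf_{v\in\mathcal B}\mathrm{fail}(v)$ and $\sup_{v\in\mathcal B}\mathrm{fail}(v)$ are rational and computable. One can decide whether each is attained. In particular, threshold-emptiness is decidable.*

Let $\mathcal Q$ be a probabilistic timed automaton, possibly with intervals, without parameters or invariants. Its *enlargement* $\mathcal Q^{+\delta}$ adds $\delta$ to all upper bounds and subtracts $\delta$ from all lower bounds. Its *shrinking* $\mathcal Q^{-\delta}$ does the opposite.

**Corollary 1.** *As the rational $\delta$ decreases to $0$, the failure probabilities of $\mathcal Q^{+\delta}$ and $\mathcal Q^{-\delta}$ have rational, computable limits. One can decide whether some $\delta>0$ gives $\mathrm{fail}(\mathcal Q^{+\delta})\le\lambda$, for a given rational $\lambda$. One can also decide whether some $\delta>0$ gives $\mathrm{fail}(\mathcal Q^{+\delta})=\mathrm{fail}(\mathcal Q)$.*

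*Proof.* Replace each occurrence of a constant $c$ by a fresh parameter, ranging over $(c,c+1]$ or $[c-1,c)$ according to the direction of the perturbation. The result is L/U. By monotonicity, the two limits are an infimum and a supremum over boxes. For the last claim, take $\lambda=\mathrm{fail}(\mathcal Q)$. ∎

### 4.5 Undecidability for equality

Threshold-emptiness cannot be extended to equality. The proof uses the splitting of parameters from [JLR15, ADF20].

**Proposition 5.** *It is undecidable whether an L/U-PIPTA has a nonnegative valuation with $\mathrm{fail}(v)=1/3$.*

*Proof.* Take a parametric timed automaton without invariants, with a goal location. Replace each parameter $\gamma$ by $\gamma^l$ in lower bounds and by $\gamma^u$ in upper bounds. Attach an unguarded inconsistent edge to the goal, and make all priorities odd.

A new initial edge resets all clocks and enters this automaton with probability $1/3$. With probability $2/3$, it enters a location that has, for each $\gamma$, an inconsistent edge guarded by $\gamma^l<x<\gamma^u$.

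The failure probability is $1/3$ iff the goal is reachable and $\gamma^u\le\gamma^l$ for all $\gamma$. Lowering each $\gamma^l$ to $\gamma^u$ preserves reachability. So such a valuation exists iff the original automaton reaches its goal for some valuation, which is undecidable [AHV93]. ∎

## 5 Parametric intervals and implementations

### 5.1 Synthesis of probability parameters

Now let the interval endpoints be polynomials with rational coefficients in real parameters $\theta$, distinct from the timing parameters. Let $\theta$ range over a semialgebraic set $\Theta$, defined over $\mathbb Q$, on which all endpoints lie in $[0,1]$.

**Theorem 3.** *For such an L/U-PIPTA, a box $\mathcal B$ and ${\bowtie}\in\{<,\le,\ge,>\}$, the set*
$$\{(\theta,\lambda)\in\Theta\times\mathbb R:\ \exists v\in\mathcal B,\ \mathrm{fail}_\theta(v)\bowtie\lambda\}$$
*is semialgebraic and computable.*

*Proof.* Propositions 1–4 do not use rationality of the probabilities.

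At a vertex of an interval polytope, all coordinates but at most one are endpoints. So we can split $\Theta$ into finitely many semialgebraic cells on which the inconsistent edges, the formulas for the vertices, and their supports are fixed. On each cell, the graphs of $\mathcal A$, $H$ and $\widehat H$ are fixed, and the probabilities are polynomials in $\theta$.

By (F1), each value $u(a)$ is a max-min over finitely many pairs of positional strategies, each giving the solution of a linear system. Thus $u(a)$ is a computable semialgebraic function of $\theta$.

Index the promises of $K$ by abstract states. The graph and target of $K$ then depend on finitely many comparisons between semialgebraic functions. Refine the cells so that these comparisons are fixed. By (1) and Proposition 2, attainment is constant and computable on each cell. It remains to compare the limit with $\lambda$. ∎

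### 5.2 Almost-sure consistency

An implementation in the sense of [ADF20] keeps the guards of the specification, so its distributions cannot depend on the clocks. We use the following form of this notion.

**Definition 4.** A *finite implementation* is a deterministic finite transducer that reads the fired edges and their outcomes, and supplies a fitting distribution for each consistent edge. For such an $I$, let $\mathrm{fail}_I(v)$ be the supremum of the failure probability over all schedulers, when $I$ chooses all distributions.

Locations may thus be unfolded, but one outcome is not split between several copies. As in the zone-graph analysis of [ADF20], an inconsistent edge is harmless if it never fires. When all priorities are odd, consistency means that $\mathrm{fail}_I(v)=0$ for some $I$.

**Corollary 2.** *Given an L/U-PIPTA, a box $\mathcal B$, a rational $\lambda$ and an integer $M$, one can decide whether $\mathrm{fail}_I(v)\le\lambda$ for some $v\in\mathcal B$ and some finite implementation $I$ with at most $M$ states.*

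*Proof.* Enumerate the transition structures of $I$. Take the product of each with the PIPTA, with the probabilities of $I$ as parameters $\theta$. Apply Theorem 3 and the decidability of the theory of the reals. ∎

For $\lambda=0$, the bound on the size can be dropped.

**Theorem 4.** *Given an L/U-PIPTA with priorities and a box $\mathcal B$, one can decide whether $\mathrm{fail}_I(v)=0$ for some $v\in\mathcal B$ and some finite implementation $I$.*

*Proof.* For fixed $I$ and $v$, the region construction gives a finite decision process. So whether $\mathrm{fail}_I(v)=0$ depends only on the supports chosen by $I$.

Modify $\mathcal A$ so that, after each consistent edge, Min chooses the support of some fitting distribution, and the outcome is drawn uniformly from it. Build $H$ for the tight family. Let $H_I$ be the finite game in which $I$ dictates the supports in main mode. Challenge mode is unchanged.

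The proof of Proposition 4 applies to $H_I$, with worth measured against $I$. In claim (b), the children that $I$ does not select also become leaves; they have finite continuations because Min can select them in a challenge. Hence $\mathrm{fail}_I(v)=0$ for some $v\in\mathcal B$ iff Min wins $H_I[n]$ almost surely for some $n$.

The gadgets and the grants do not depend on $I$. So by (1), this holds iff Min wins $D_I$, where $D=(H^\bullet)^{\mathrm g}$ is a fixed finite ω-regular game and $I$ again dictates the supports in main mode.

Now let $I$ be any labelling of the infinite tree of edge-outcome sequences by tuples of such supports. By (F3), $D_I$ is a parity game whose positions pair a tree node with an element of a fixed finite set. Its moves depend only on the current label, and stay at the node or descend to a child. So "Min wins $D_I$" is an effectively MSO-definable property of $I$. By Rabin's theorems [Rab69, Rab72], one can decide whether some labelling has this property, and if so, a regular one does. Regular labellings are exactly those produced by finite implementations. ∎

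## 6 Conclusion

For L/U-PIPTAs without invariants, the extreme failure probabilities over a box of timing valuations are computable rationals, and their attainment is decidable. This covers vanishing perturbations of probabilistic timed automata, and it remains effective with parametric interval endpoints.

**Discussion.** Our arguments need failure to be monotone in the guards. This is why a deadlock does not count as a failure, and Proposition 5 shows what can happen without monotonicity. Theorem 2 concerns players who see the clocks. For implementations that do not, we treat arbitrary thresholds at bounded size, and threshold zero at any finite size.

**Future works.** The translation from cost MSO is the least explicit step of the procedure. A direct construction of the cost automaton could give a useful complexity bound and an estimate of the precision needed to meet a threshold. It would also be interesting to quantify alternately over several vanishing perturbations. This calls for more than the single scale $N$ used in Proposition 3.
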